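\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\Min}{minimize}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Iteratively reweighted least squares for robust PCA with nearly linear rank and a constant fraction of adversarially placed errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We propose a proximal linearized iteratively reweighted least squares (PL-IRLS) algorithm with matrix weights for separating an $n\times n$ matrix of rank $r$ from gross errors. The weights are chosen by semidefinite programs whose constraints depend on the entries currently suspected to be wrong. Existing guarantees for this problem either place the errors at random or allow only a fraction $O(1/r)$ of errors in each row and column. We prove that, for matrices with random singular subspaces and arbitrary singular values, PL-IRLS corrects a constant fraction of errors in every row and column, at positions chosen by an adversary, up to rank $cn/\log^2n$. The errors need only be slightly unpredictable. For example, it is enough that their values carry a random relative perturbation of one percent, or that an unknown random one percent of the entries is immune to corruption. The adversary may see all of this randomness before acting. The convergence is global and linear, and dense noise is amplified by a factor independent of the dimension. In the same setting, the usual convex program can fail at bounded rank for every choice of its parameter. Removing the unpredictability assumption would solve the planted sparse vector problem in a range where it is believed to be hard. The algorithm also completes matrices of rank $cn$ after adversarial erasure of a constant fraction of each row and column.
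\end{abstract}

\section{Introduction}
The subject of this paper is robust principal component analysis (RPCA), in the following form:
\begin{equation*}
(M)\qquad\qquad \text{given } D=L+S+Z\in\RR^{n\times n},\quad\text{find } L.
\end{equation*}
Here $L$ has rank $r$, the matrix $S$ of gross errors has at most $d$ nonzero entries in each row and each column, and $Z$ is arbitrary dense noise, possibly zero. We want $d$ proportional to $n$ and, at the same time, $r$ nearly proportional to $n$. We assume two properties.

(A) The column space and the row space of $L$ are \emph{spread}: their vectors have little energy on any small set of coordinates (Definition \ref{def:spread}). Random subspaces have this property. Nothing is assumed about the singular values of $L$.

(B) The errors are \emph{unpredictable}, in one of the following two senses, where $0<\beta\le1$ and $0<\rho\le\frac12$.
\begin{itemize}
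\item[(B1)] There is a random matrix $\Xi$ with independent entries such that
\begin{equation}\label{unpred}
\PP\big(|\Xi_{ij}-a|\le\rho|a|\big)\le1-\beta\qquad\text{for all } i,j \text{ and all } a\ne0.
\end{equation}
We call $S$ \emph{admissible} if $S_{ij}\in\{0,\Xi_{ij}\}$ for all $i,j$.
\item[(B2)] The positions $(i,j)$ are \emph{protected} independently, each with probability at least $\beta$. We call $S$ \emph{admissible} if it vanishes at all protected positions. In this case we put $\rho=\frac12$.
\end{itemize}
The distributions in (B) may depend on $L$, and independence is meant conditionally on $L$. An adversary sees $L$ and the random outcome, and then picks any admissible $S$ with at most $d$ nonzero entries per row and column. The algorithm sees only $D$. Three examples show the range of this model.

\textbf{Example 1.} (Occlusions) In video and image data the errors fill contiguous regions and tend to have a common sign. Fix any matrix $C$ and let
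\[
\Xi_{ij}=C_{ij}(1+\tau\xi_{ij}),\qquad \xi_{ij}\text{ independent and uniform on }[-1,1],
\]
with $0<\tau\le1$, say $\tau=0.01$. The positions and signs of the errors are then arbitrary, and so are their magnitudes up to one percent. This is a relative perturbation in the spirit of smoothed analysis \cite{ST}.

\textbf{Example 2.} (Random signs) Let $\Xi_{ij}=\pm C_{ij}$ with independent fair signs. The support is chosen after the signs are drawn, so the adversary may, for instance, keep only positive errors.

\textbf{Example 3.} (A few reliable entries) Take (B2) with $\beta=0.01$. Outside an unknown random set containing one percent of the entries, both the positions and the values of the errors are adversarial. The classical model with a random support of small density is the special case in which $\beta$ is close to $1$.

The recovery guarantees in the literature are of two kinds. The first kind assumes a uniformly random support. Cand\`es, Li, Ma and Wright \cite{CLMW} proved that a convex program then corrects a constant fraction of errors, for sufficiently incoherent matrices of rank up to order $n/\log^2n$; see also \cite{GWLCM,CJSC,CFMY}. The second kind, which began with \cite{CSPW}, allows an arbitrary support. The best bounds of this kind that we know, for convex \cite{HKZ,CJSC} and nonconvex \cite{NNSAJ} methods, require $d=O(n/r)$; see also \cite{YPCC}. They give a constant fraction of errors only when the rank is bounded. Recent work on the factorized $\ell_1$ model concerns optimality certificates \cite{GLM} and convergence of the subgradient method \cite{CLL}.

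Our starting point is the PL-IRLS method of Zhang, Sun and Cheng \cite{ZSC}, which combines reweighting with the proximal linearization of \cite{BST}. They apply it to RPCA and prove that bounded iterates converge to a critical point of a smoothed objective. This leaves open whether such a method finds $L$. They also suggest, as future work, a version in which the weight is a matrix $Y$, the least squares term is $\tr[(XX^T+\epsilon I)Y]$, and $Y$ ranges over an unspecified set $\cK$. Matrix weights are well established in low-rank recovery \cite{FRW,MF,KS,KMS}, where they are computed from the singular value decomposition of the iterate. The difficulty in problem (M) is that a block of errors can itself be nearly of low rank, so that spectral weights treat it as signal. We remove this difficulty through the choice of $\cK$. Our contributions are the following.
\begin{enumerate}
\item We give a PL-IRLS algorithm in which $\cK$ depends on the currently suspected positions. It converges to $L$ globally and linearly under two deterministic conditions, one on $L$ and one on $S$ (Theorem \ref{thm:det}). Each iteration takes polynomial time.
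\item We prove that, with high probability, all admissible errors satisfy the second condition simultaneously (Theorem \ref{thm:rigid}). For fixed $\beta,\rho$ and random singular subspaces, problem (M) is therefore solved in polynomial time whenever
\[
d\le cn\qquad\text{and}\qquad r\le cn/\log^2n,
\]
with error $O(\|Z\|_F)$ (Theorem \ref{thm:main}). As far as we know, this is the first guarantee with the rank and error fraction of \cite{CLMW} that does not assume randomly located errors. For comparison, the noise bound of \cite{ZLWCM} for the convex program is $O(n\|Z\|_F)$.
\item We show why a new algorithm and an assumption like (B) are needed. The standard convex and nonconvex $\ell_1$ models fail on Example 1 (Proposition \ref{prop:fail}). Without (B), problem (M) contains the planted sparse vector problem (Proposition \ref{prop:psv}).
\end{enumerate}

Several ingredients come from earlier work. Relaxing a projector to $0\preceq P\preceq I$ is standard in robust subspace recovery \cite{LMTZ}, and two-sided weights appear in \cite{KS}. Thresholding by rows and columns is used in \cite{YPCC}, and the benefit of an enlarged sparsity level is known from \cite{JTK}. Spread subspaces \cite{GLR} were brought into matrix completion in \cite{KLLST1}. Model (B2) is an analogue for errors of the semi-random observation model of \cite{CG,KLLST2}. Our counting argument uses random hyperplane sketches \cite{GW,Cha}. We have not optimized the constants, and we make no claim of practical speed.

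Section 2 defines the two deterministic conditions. Section 3 derives the algorithm, and Section 4 proves the main result. Section 5 treats missing entries and worst-case errors. Section 6 returns to the examples and discusses the limits of the theorem.

\section{Notations and Preliminaries}
\subsection{Basic notation}
Throughout, $n\ge2$, $[n]=\{1,\dots,n\}$, and $\log$ is the natural logarithm. We write $\ip{X}{Y}=\tr(X^TY)$. The symbols $\|X\|_F$, $\|X\|$ and $\|X\|_*$ denote the Frobenius, operator and nuclear norms, and $\|X\|_1=\sum|X_{ij}|$. The set of $n\times n$ matrices with at most $d$ nonzero entries in each row and each column is $\Sigma_d$.

For $\Gamma\subset[n]^2$, the \emph{restriction} $X_\Gamma$ agrees with $X$ on $\Gamma$ and is zero elsewhere. We put $\Gamma^j=\{i:(i,j)\in\Gamma\}$ and $\Gamma^T=\{(j,i):(i,j)\in\Gamma\}$. The \emph{degree} of $\Gamma$ is the largest number of its elements in one row or one column. For $T\subset[n]$, $P[T]$ is the principal submatrix of $P$ indexed by $T$.

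For $0<\mu\le1$, let
\[
\cP_\mu=\{P=P^T\in\RR^{n\times n}:\ 0\preceq P\preceq I,\ P_{ii}\le\mu\text{ for all }i\}.
\]
For $P,Q\in\cP_\mu$ we define the quadratic form
\[
q_{P,Q}(X)=\ip{X}{(I-P)X}+\ip{X}{X(I-Q)}.
\]
Since $(I-P)^2\preceq I-P$, and likewise for $Q$, we have
\begin{equation}\label{qres}
\|X-PX\|_F^2+\|X-XQ\|_F^2\le q_{P,Q}(X).
\end{equation}

\subsection{Spread subspaces and rigid errors}
\begin{definition}[Spread subspace]\label{def:spread}
A subspace of $\RR^n$ with orthogonal projector $P_*$ is $(\mu,\ell,\delta)$-spread if $P_*\in\cP_\mu$ and $P_*[T]\preceq\delta^2I$ whenever $|T|\le\ell$. A matrix is $(\mu,\ell,\delta)$-spread if its column space and its row space are.
\end{definition}
The second requirement says that $\|P_*x\|_2\le\delta\|x\|_2$ for every $x$ with at most $\ell$ nonzero entries.

\begin{lemma}[Random subspaces are spread]\label{lem:haar}
There is an absolute constant $C_1$ with the following property. Let $P_*$ project onto a uniformly distributed $r$-dimensional subspace of $\RR^n$. With probability at least $1-n^{-11}-e^{-n/32}$,
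\[
\max_{|T|\le\ell}\|P_*[T]\|\le C_1\,\frac{r+\ell\log(en/\ell)}{n}\qquad\text{for all }1\le\ell\le n.
\]
\end{lemma}
\begin{proof}
Taking $C_1\ge16$, we may assume $r\le n/16$. We use the following bounds \cite[Theorem II.13]{DS} for an $a\times b$ standard Gaussian matrix. Its largest singular value exceeds $\sqrt a+\sqrt b+t$ with probability at most $e^{-t^2/2}$. If $a\ge b$, its smallest singular value is below $\sqrt a-\sqrt b-t$ with probability at most $e^{-t^2/2}$.

Write $P_*=G(G^TG)^{-1}G^T$ with $G$ standard Gaussian of size $n\times r$. Outside an event of probability $e^{-n/32}$, we have $\sigma_{\min}(G)\ge\sqrt n/2$. Then $\|P_*[T]\|\le4\|G_T\|^2/n$, where $G_T$ consists of the rows in $T$. There are at most $(en/\ell)^\ell$ sets of size $\ell$. Put $t^2=2\ell\log(en/\ell)+24\log n$ and take a union bound over $T$ and $\ell$. Outside an event of probability $n^{-11}$, we get $\|G_T\|^2\le3(r+\ell+t^2)$ whenever $|T|\le\ell$. Finally, $\ell\log(en/\ell)\ge\max\{\ell,\log n\}$.
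\end{proof}

\begin{definition}[Rigid errors]\label{def:rigid}
A matrix $S$ is $(\mu,\kappa)$-rigid if
\[
q_{P,Q}(S_\Gamma)\ge\kappa\|S_\Gamma\|_F^2\qquad\text{for all }\Gamma\subset[n]^2\text{ and all }P,Q\in\cP_\mu.
\]
\end{definition}
Informally, no subset of the errors is close to an incoherent low-rank matrix. The name alludes to Valiant's matrix rigidity \cite{Val}, but the two definitions differ.

\section{The proposed algorithm}
Fix an integer $s$, which will be a large multiple of $d$. Let $f(X)=0$ if $D-X\in\Sigma_s$, and $f(X)=+\infty$ otherwise. The support of $D-X$ is the set of suspected positions. For $\Gamma\subset[n]^2$ and $\delta>0$, define
\[
\cK(\Gamma)=\{P\in\cP_\mu:\ P[\Gamma^j]\preceq\delta^2I\text{ for all }j\in[n]\}.
\]
Our auxiliary problem is
\begin{equation*}
(AM)\qquad\Min\ f(X)+\underbrace{\tfrac12q_{P,Q}(X)}_{H(X,P,Q)}\quad\text{subject to}\quad P\in\cK(\Gamma),\ Q\in\cK(\Gamma^T),\ \Gamma=\supp(D-X).
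\end{equation*}
The weights are $I-P$ and $I-Q$. The constraints ensure that a matrix carried by the suspected positions receives almost full weight. Indeed, let $F$ be supported in $\Gamma$, and let $P\in\cK(\Gamma)$ and $Q\in\cK(\Gamma^T)$. Summing over the columns and over the rows of $F$ gives
\begin{equation}\label{flag}
\|PF\|_F^2\le\ip{F}{PF}\le\delta^2\|F\|_F^2,\qquad \|FQ\|_F^2\le\ip{F}{FQ}\le\delta^2\|F\|_F^2.
\end{equation}

Let $\Pi_s(Y)$ be any point of $\Sigma_s$ nearest to $Y$ in Frobenius norm. The proximal map of $f$ is $X\mapsto D-\Pi_s(D-X)$. As in \cite{ZSC}, we minimize over the weights and take one proximal linearized step in $X$. The parameters are $\kappa,\mu\in(0,1]$, the integer $s$, and a tolerance $\epsilon\ge0$. We always set
\[
\delta=\kappa/12.
\]
The algorithm (PL-IRLS) is as follows.
\begin{enumerate}
\item Choose $X^0$ with $D-X^0\in\Sigma_s$, for example $X^0=D$.
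\item For $k=0,1,\dots$, put $\Gamma_k=\supp(D-X^k)$ and perform two steps.
\begin{enumerate}
\item Choose $P_k\in\cK(\Gamma_k)$ minimizing $\ip{X^k}{(I-P)X^k}$ and $Q_k\in\cK(\Gamma_k^T)$ minimizing $\ip{X^k}{X^k(I-Q)}$, each up to an additive error $\epsilon^2$.
\item With $G^k=\nabla_XH(X^k,P_k,Q_k)=(I-P_k)X^k+X^k(I-Q_k)$, set
\begin{equation}\label{xstep}
X^{k+1}=D-\Pi_s\Big(D-X^k+\frac\kappa8G^k\Big).
\end{equation}
\end{enumerate}
\end{enumerate}

\textbf{Remark.} Step (a) consists of two semidefinite programs of polynomial size. Their feasible sets are bounded and contain every $P$ with $0\preceq P\preceq\min\{\mu,\delta^2\}I$. For $\epsilon>0$, the ellipsoid method \cite{GLS} therefore solves them in time polynomial in the input size and $\log(1/\epsilon)$. In step (b), $\Pi_s(Y)=Y_\Lambda$, where $\Lambda$ maximizes $\sum_{(i,j)\in\Lambda}Y_{ij}^2$ among sets of degree at most $s$. This is a bipartite $b$-matching problem, which is solvable in polynomial time. Note that we constrain only $n$ of the exponentially many submatrices that occur in Definition \ref{def:spread}. Rigidity will compensate for the omitted constraints.

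\section{Convergence analysis}
Since the sets $\cK(\Gamma_k)$ change with $k$, the objective of (AM) need not decrease along the iteration. We follow the distance to $L$ instead. The proof has three steps.
\begin{enumerate}
\item If $L$ is spread and $S$ is rigid, then $G^k$ is well correlated with the current error, and the projection loses little. This gives a contraction.
\item A matrix that violates the rigidity inequality has a short approximate description. Unpredictable errors cannot match such a description, so they are rigid.
\item Combining these two facts with Lemma \ref{lem:haar} gives the main result.
\end{enumerate}

\subsection{Contraction of the iteration sequence}
\begin{lemma}[The projection is almost nonexpansive]\label{lem:proj}
If $S\in\Sigma_d$ and $s>d$, then for every $Y$,
\[
\|\Pi_s(Y)-S\|_F\le\Big(1+\sqrt{\frac{2d}{s-d}}\Big)\|Y-S\|_F.
\]
\end{lemma}
\begin{proof}
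Write $\Pi_s(Y)=Y_\Lambda$, $\Omega=\supp S$ and $R=Y-S$. Then
\begin{equation}\label{projid}
Y_\Lambda-S=R_{\Lambda\cup\Omega}-Y_{\Omega\setminus\Lambda}.
\end{equation}
If row $i$ contains $s$ elements of $\Lambda$, let $x_i$ be the least value of $Y_{ij}^2$ on these elements. Otherwise let $x_i=0$. Define $y_j$ in the same way for column $j$.

For $(i,j)\notin\Lambda$ we have $Y_{ij}^2\le x_i+y_j$. If not, we could improve $\Lambda$ by inserting $(i,j)$ and deleting a smallest element from row $i$ if it is full, and from column $j$ if it is full. A full row contains at least $s-d$ elements of $\Lambda\setminus\Omega$, where $Y=R$. Hence $(s-d)x_i\le\sum_jR_{ij}^2$, and similarly $(s-d)y_j\le\sum_iR_{ij}^2$. Therefore
\[
\|Y_{\Omega\setminus\Lambda}\|_F^2\le d\sum_ix_i+d\sum_jy_j\le\frac{2d}{s-d}\|R\|_F^2.
\]
The claim follows from \eqref{projid}.
\end{proof}

We measure the error by
\[
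E^k=X^k-L-Z=S-(D-X^k),\qquad h_k=\|E^k\|_F,
\]
and we put $z=\|Z\|_F+\epsilon$.

\begin{lemma}[Correlation of the gradient with the error]\label{lem:grad}
Let $L$ be $(\mu,2s,\delta)$-spread, let $S\in\Sigma_d$ be $(\mu,\kappa)$-rigid, and let $d\le s$. Then
\[
\|G^k\|_F\le2(h_k+z),\qquad\ip{G^k}{E^k}\ge\frac\kappa2h_k^2-3zh_k.
\]
\end{lemma}
\begin{proof}
We drop the index $k$. Let $P_*$ and $Q_*$ project onto the column space and the row space of $L$. Since $\Gamma$ has degree at most $s$, we have $P_*\in\cK(\Gamma)$ and $Q_*\in\cK(\Gamma^T)$. Step (a) gives
\[
\|(I-P)X\|_F^2\le\ip{X}{(I-P)X}\le\|(I-P_*)(E+Z)\|_F^2+\epsilon^2\le(h+z)^2.
\]
The same bound holds for $X(I-Q)$, which proves the first assertion. Since $L=X-E-Z$, it also follows that
\begin{equation}\label{WL}
\|(I-P)L\|_F\le2(h+z),\qquad\|L(I-Q)\|_F\le2(h+z).
\end{equation}

For the second assertion, expand
\begin{equation}\label{expand}
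\ip{G}{E}=\ip{(I-P)L+L(I-Q)}{E}+\ip{(I-P)Z+Z(I-Q)}{E}+q_{P,Q}(E).
\end{equation}
Since $E\in\Sigma_{s+d}\subset\Sigma_{2s}$, spreadness gives $\|EQ_*\|_F\le\delta h$ and $\|P_*E\|_F\le\delta h$. Using $L=LQ_*=P_*L$ and \eqref{WL}, we find that the first term of \eqref{expand} equals
\[
\ip{(I-P)L}{EQ_*}+\ip{L(I-Q)}{P_*E}\ge-4\delta h(h+z).
\]
The second term is at least $-2zh$.

For the third term, split $E=F+N$, where $F=E_\Gamma$. Outside $\Gamma$ we have $X=D$, so $N=S_{\Gamma^c}$ is a restriction of $S$. Rigidity gives $q_{P,Q}(N)\ge\kappa\|N\|_F^2$. By \eqref{flag},
\[
q_{P,Q}(F)\ge2(1-\delta^2)\|F\|_F^2\ge\kappa\|F\|_F^2.
\]
As $\ip NF=0$, the cross term is
\[
q_{P,Q}(E)-q_{P,Q}(N)-q_{P,Q}(F)=-2\ip{N}{PF+FQ}\ge-4\delta\|N\|_F\|F\|_F\ge-2\delta h^2.
\]
Thus $q_{P,Q}(E)\ge(\kappa-2\delta)h^2$. Altogether $\ip GE\ge(\kappa-6\delta)h^2-(2+4\delta)zh$, and $\delta=\kappa/12$ finishes the proof.
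\end{proof}

\begin{theorem}[Deterministic recovery]\label{thm:det}
Let $d\ge1$ and $s\ge10^4d/\kappa^4$. Suppose that $L$ is $(\mu,2s,\kappa/12)$-spread and that $S\in\Sigma_d$ is $(\mu,\kappa)$-rigid. Then every sequence generated by PL-IRLS satisfies
\begin{equation}\label{rate}
\|X^k-L\|_F\le\Big(1-\frac{\kappa^2}{64}\Big)^k\|X^0-L\|_F+\frac{66}{\kappa}\big(\|Z\|_F+\epsilon\big),\qquad k\ge0.
\end{equation}
\end{theorem}
\begin{proof}
By Lemma \ref{lem:grad} and $\kappa\le1$,
\begin{align*}
\Big\|E^k-\frac\kappa8G^k\Big\|_F^2
&\le h_k^2-\frac\kappa4\Big(\frac\kappa2h_k^2-3zh_k\Big)+\frac{\kappa^2}{16}(h_k+z)^2\\
&\le\Big(1-\frac{\kappa^2}{16}\Big)h_k^2+\frac{7\kappa}{8}zh_k+\frac{\kappa^2}{16}z^2
\le\Big[\Big(1-\frac{\kappa^2}{32}\Big)h_k+\frac\kappa2z\Big]^2.
\end{align*}
The argument of $\Pi_s$ in \eqref{xstep} is $Y=S-(E^k-\frac\kappa8G^k)$, and $E^{k+1}=S-\Pi_s(Y)$. The assumption on $s$ gives $\sqrt{2d/(s-d)}\le\kappa^2/64$. Lemma \ref{lem:proj} now yields
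\[
h_{k+1}\le\Big(1+\frac{\kappa^2}{64}\Big)\Big[\Big(1-\frac{\kappa^2}{32}\Big)h_k+\frac\kappa2z\Big]\le\Big(1-\frac{\kappa^2}{64}\Big)h_k+\kappa z.
\]
Hence $h_k\le(1-\kappa^2/64)^kh_0+64z/\kappa$. Since $h_k$ and $\|X^k-L\|_F$ differ by at most $z$, we obtain \eqref{rate}.
\end{proof}

\subsection{Unpredictable errors are rigid}
We must control all restrictions of all admissible matrices, against all $P,Q\in\cP_\mu$. A union bound over supports costs about $\log n$ per entry when the support is very sparse, while (B) gains only a constant per entry. A net of the pairs $(P,Q)$ is also too large, because its size does not shrink with the support. The next lemma avoids both. It spends on each row and each column a number of bits proportional to the energy of that row or column.

\begin{lemma}[Short descriptions]\label{lem:net}
For every $t>0$ there is a set $\cN(t)$ of matrices, depending only on $n,\mu,t$, such that
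\[
\log|\cN(t)|\le300\,\mu\,t^{-2}\log n,\qquad\max_{i,j}|M_{ij}|\le\sqrt\mu\quad\text{for }M\in\cN(t),
\]
and the following holds. Whenever $\|N\|_F\le1$ and $P,Q\in\cP_\mu$, some $M\in\cN(t)$ satisfies
\begin{equation}\label{net}
\min\big\{|M_{ij}-(PN)_{ij}|,\ |M_{ij}-(NQ)_{ij}|\big\}\le t\qquad\text{for all }i,j.
\end{equation}
\end{lemma}
\begin{proof}
Fix $N,P,Q$. Row $i$ of $P$ has squared norm $(P^2)_{ii}\le P_{ii}\le\mu$. Append one coordinate to it to obtain a vector $p_i\in\RR^{n+1}$ of norm exactly $\sqrt\mu$. Obtain $p'_j$ from column $j$ of $Q$ in the same way. Let $x_i,y_j\in\RR^{n+1}$ be row $i$ and column $j$ of $N$, each with a zero appended. Then
\[
(PN)_{ij}=\ip{p_i}{y_j},\qquad(NQ)_{ij}=\ip{x_i}{p'_j}.
\]
Define the integers
\[
u_i=\Big\lfloor\frac{2\sqrt\mu\,\|x_i\|_2}{t}\Big\rfloor,\qquad v_j=\Big\lfloor\frac{2\sqrt\mu\,\|y_j\|_2}{t}\Big\rfloor,\qquad w_{ij}=\min\{u_i,v_j\}.
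\]
With $B=4\mu/t^2$, we have $\sum_iu_i^2\le B$ and $\sum_jv_j^2\le B$.

Assign to position $(i,j)$ the pair $(p_i,y_j)$ if $v_j\le u_i$, and the pair $(x_i,p'_j)$ otherwise. The product of the norms of the assigned vectors lies in the interval $[tw_{ij}/2,\ t(w_{ij}+1)/2)$ and is at most $\sqrt\mu$. If $w_{ij}=0$, put $M_{ij}=0$; then \eqref{net} holds at $(i,j)$. If $w_{ij}\ge1$, let $\phi_{ij}\in[0,\pi]$ be the angle between the assigned vectors.

Let $g_1,g_2,\dots$ be independent standard Gaussian vectors in $\RR^{n+1}$. The $l$th \emph{bit} of a nonzero vector $x$ is the sign of $\ip{g_l}{x}$. By rotation invariance, the $l$th bits of two vectors at angle $\phi$ differ with probability $\phi/\pi$. Put $K=\lceil20\log n\rceil$. Let $\hat\phi_{ij}$ be $\pi$ times the fraction of disagreements among the first $Kw_{ij}^2$ bits of the assigned pair. Hoeffding's inequality gives
\[
\PP\big(|\hat\phi_{ij}-\phi_{ij}|>1/w_{ij}\big)\le2e^{-2K/\pi^2}\le2n^{-4}.
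\]
Since $2n^{-2}<1$, we can fix the vectors $g_l$ so that none of these events occurs. Set
\[
M_{ij}=\frac{tw_{ij}}2\cos\hat\phi_{ij}.
\]
This differs from the inner product of the assigned pair by at most $\frac t2+\frac{tw_{ij}}2\cdot\frac1{w_{ij}}=t$. So \eqref{net} holds, and $|M_{ij}|\le\sqrt\mu$.

Let $\cN(t)$ consist of all matrices obtained in this way. The matrix $M$ can be computed, without knowing the vectors $g_l$, from the following data:
\begin{itemize}
\item the integers $u_i$ and $v_j$;
\item for each $i$, the first $Ku_i^2$ bits of $p_i$ and of $x_i$;
\item for each $j$, the first $Kv_j^2$ bits of $p'_j$ and of $y_j$.
\end{itemize}
The $2n$ integers are nonnegative and have sum at most $2B$, so they can be chosen in at most $(2n+1)^{2B}$ ways. There are at most $4KB$ bits. Using $\log(2n+1)\le3\log n$ and $K\le22\log n$, we get
\[
\log|\cN(t)|\le2B\log(2n+1)+4KB\log2\le68B\log n\le300\,\mu\,t^{-2}\log n.\qedhere
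\]
\end{proof}

The entries of $N$ may have very different magnitudes. We next find a single scale at which the description predicts many entries and makes few mistakes. Put
\begin{equation}\label{params}
\theta=\beta\rho^2,\qquad\kappa=\frac{\theta}{2048},\qquad\mu=\frac{10^{-9}\,\theta}{\log^2n}.
\end{equation}
Let $J=\lceil\log_2(8n)\rceil$ and $\cL=\{2^{-1},\dots,2^{-J}\}$. Note that $J\le8\log n$.

\begin{lemma}[Selection of a scale]\label{lem:scale}
Suppose that $\frac12<\|N\|_F\le1$ and that $q_{P,Q}(N)\le\kappa$ for some $P,Q\in\cP_\mu$. Then there are $\lambda\in\cL$ with $\lambda\le\sqrt\mu$ and $M\in\cN(\rho\lambda/2)$ such that the set $T=\{(i,j):|M_{ij}|\ge\lambda\}$ has two properties:
\begin{enumerate}
\item[(i)] $|T|\ge1/(256J\lambda^2)$;
\item[(ii)] $|N_{ij}-M_{ij}|\le\rho|M_{ij}|$ at all but at most $\beta|T|/2$ positions of $T$.
\end{enumerate}
\end{lemma}
\begin{proof}
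Let $e_{ij}=\max\{|(N-PN)_{ij}|,|(N-NQ)_{ij}|\}$. By \eqref{qres}, $\sum e_{ij}^2\le\kappa$. For $\lambda\in\cL$, define
\[
A_\lambda=\{(i,j):|N_{ij}|\ge2\lambda\},\qquad B_\lambda=\{(i,j):e_{ij}>\rho\lambda/2\}.
\]
The entries with $|N_{ij}|<2^{1-J}\le1/(4n)$ contribute at most $1/16$ to $\|N\|_F^2$. Every other entry satisfies $2\lambda\le|N_{ij}|<4\lambda$ for some $\lambda\in\cL$. Hence
\[
\sum_{\lambda\in\cL}\lambda^2|A_\lambda|\ge\frac1{16}\Big(\frac14-\frac1{16}\Big)=\frac3{256}.
\]
Summing a geometric series at each position gives
\[
\sum_{\lambda\in\cL}\lambda^2|B_\lambda|\le\frac43\sum_{i,j}\frac{4e_{ij}^2}{\rho^2}\le\frac{16\kappa}{3\rho^2}=\frac\beta{384}.
\]
It follows that $\sum_\lambda\lambda^2(|A_\lambda|-3|B_\lambda|/\beta)\ge1/256$. So some $\lambda\in\cL$ satisfies
\begin{equation}\label{goodscale}
|A_\lambda|\ge\frac3\beta|B_\lambda|+\frac1{256J\lambda^2}.
\end{equation}

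Take $M$ from Lemma \ref{lem:net} with $t=\rho\lambda/2$. Outside $B_\lambda$ we have $|N_{ij}-M_{ij}|\le e_{ij}+t\le\rho\lambda$. Thus $A_\lambda\setminus B_\lambda\subset T$, and the inequality in (ii) holds on $T\setminus B_\lambda$. By \eqref{goodscale},
\[
|T|\ge|A_\lambda|-|B_\lambda|\ge\frac2\beta|B_\lambda|+\frac1{256J\lambda^2}.
\]
This proves (i) and (ii). Finally, $T$ is nonempty, so $\lambda\le\max|M_{ij}|\le\sqrt\mu$.
\end{proof}

\begin{theorem}[Uniform rigidity]\label{thm:rigid}
Assume (B1) or (B2), and let $\mu,\kappa$ be as in \eqref{params}. With probability at least $1-n^{-11}$, every admissible matrix is $(\mu,\kappa)$-rigid.
\end{theorem}
\begin{proof}
First assume (B1). If some admissible matrix is not rigid, then a nonzero restriction $N'$ of $\Xi$ satisfies $q_{P,Q}(N')<\kappa\|N'\|_F^2$ for some $P,Q\in\cP_\mu$. Let $\omega$ be the position of an entry of $N'$ of largest magnitude. Then $0<|\Xi_\omega|\le\|N'\|_F\le n|\Xi_\omega|$. So there is an integer $0\le l<J$ such that $\sigma=2^l|\Xi_\omega|$ satisfies $\sigma/2<\|N'\|_F\le\sigma$.

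Apply Lemma \ref{lem:scale} to $N=N'/\sigma$ to obtain $\lambda$, $M$ and $T$. At a position of $T$ where the inequality in (ii) holds, $N_{ij}\ne0$ because $\rho<1$, and hence $\sigma N_{ij}=\Xi_{ij}$. Consequently
\begin{equation}\label{hit}
|\Xi_{ij}-\sigma M_{ij}|\le\rho|\sigma M_{ij}|
\end{equation}
holds at all but at most $\beta|T|/2$ positions of $T$.

We bound the probability of this event for a fixed quadruple $(\omega,l,\lambda,M)$ with $\lambda\le\sqrt\mu$ and $|T|\ge1/(256J\lambda^2)$. By \eqref{params}, $|T|\ge4$. Condition on a nonzero value of $\Xi_\omega$, which fixes $\sigma$. By \eqref{unpred}, the positions of $T\setminus\{\omega\}$ violate \eqref{hit} independently, each with probability at least $\beta$. The expected number $m$ of violations is at least $3\beta|T|/4$, so $\beta|T|/2\le2m/3$. By Chernoff's inequality, the probability of at most $\beta|T|/2$ violations is at most
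\begin{equation}\label{chernoff}
e^{-m/18}\le e^{-\beta|T|/24}\le\exp\Big(-\frac{\beta}{6144J\lambda^2}\Big).
\end{equation}
By Lemma \ref{lem:net} and a union bound, the total probability of failure is at most
\[
n^2J\sum_{\lambda\in\cL,\ \lambda\le\sqrt\mu}\exp\Big[\frac1{\lambda^2}\Big(\frac{1200\mu\log n}{\rho^2}-\frac{\beta}{6144J}\Big)\Big].
\]
By \eqref{params} and $J\le8\log n$, the expression in parentheses is at most $-10^{-5}\beta/\log n$. Also $\lambda^{-2}\ge\mu^{-1}\ge10^9\beta^{-1}\log^2n$. The total is therefore at most $n^2J^2n^{-10^4}\le n^{-11}$.

Now assume (B2). If some admissible matrix is not rigid, then after restricting and scaling we obtain $N$ with $\|N\|_F=1$ and $q_{P,Q}(N)<\kappa$ that vanishes at all protected positions. Apply Lemma \ref{lem:scale}. The inequality in (ii) fails at every protected position of $T$, so $T$ contains at most $\beta|T|/2$ protected positions. For fixed $(\lambda,M)$, the probability of this event is again bounded by \eqref{chernoff}. The same union bound, now without $\omega$ and $l$, completes the proof.
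\end{proof}

\subsection{Convergence to the low-rank matrix}
\begin{theorem}[Main Result]\label{thm:main}
There is an absolute constant $c>0$ such that the following holds. Assume (B1) or (B2), and let $\theta=\beta\rho^2$. Suppose that the column space and the row space of $L$ are each uniformly distributed among the $r$-dimensional subspaces of $\RR^n$, and that
\[
1\le d\le c\,\theta^7n,\qquad r+\log n\le\frac{c\,\theta^2n}{\log^2n}.
\]
Run PL-IRLS with $\kappa,\mu$ from \eqref{params} and $s=\lceil10^4d/\kappa^4\rceil$. With probability at least $1-n^{-10}$, the following statements hold simultaneously for all admissible $S\in\Sigma_d$ and all $Z$.
\begin{enumerate}
\item[(i)] The bound \eqref{rate} holds for every allowed starting point. In particular, $X^k$ converges linearly to $L$ when $Z=0$ and $\epsilon=0$.
\item[(ii)] If $\epsilon>0$ and $X^0=D$, then $O\big(\theta^{-2}\log(2+\|D\|_F/\epsilon)\big)$ iterations give
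\[
\|X^k-L\|_F=O\big(\theta^{-1}(\|Z\|_F+\epsilon)\big).
\]
\end{enumerate}
The same conclusions hold for every fixed $(\mu,2s,\kappa/12)$-spread matrix $L$.
\end{theorem}
\begin{proof}
(i) Apply Lemma \ref{lem:haar} to the two subspaces. With $\ell=1$, the diagonal entries of both projectors are at most $C_1(r+\log(en))/n$. This is at most $\mu$ when $c$ is small.

Next take $\ell=2s$. We have $2s/n\le C_2c\theta^3$ for an absolute constant $C_2$, and $x\log(e/x)\le2x^{2/3}$ on $(0,1]$. Thus all principal submatrices of order at most $2s$ have norm at most
\[
C_1\big(r/n+2(C_2c)^{2/3}\theta^2\big).
\]
This is at most $(\kappa/12)^2$ when $c$ is small. So $L$ is $(\mu,2s,\kappa/12)$-spread.

By Theorem \ref{thm:rigid}, applied conditionally on $L$, all admissible matrices are rigid. The total probability of failure is at most $3n^{-11}+2e^{-n/32}$. This is below $n^{-10}$ for small $c$, because $n\ge1/c$. Theorem \ref{thm:det} gives (i). For a fixed spread $L$, only Theorem \ref{thm:rigid} is needed.

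(ii) Spreadness gives
\[
(1-\delta)\|S\|_F\le\|(I-P_*)S\|_F=\|(I-P_*)(D-Z)\|_F.
\]
Hence $\|X^0-L\|_F=\|S+Z\|_F\le2\|D\|_F+3\|Z\|_F$. Insert this into \eqref{rate}.
\end{proof}

\section{Extension}
The factor $\log^2n$ enters only through Theorem \ref{thm:rigid}. In the two settings below that theorem is not needed, and the rank may be proportional to $n$.

First suppose that the entries in a known set $\Theta$ are missing. Fill them with zeros, and regard the resulting discrepancies as part of $S$. The only change to the algorithm is to take
\begin{equation}\label{missing}
\Gamma_k=\Theta\cup\supp(D-X^k).
\end{equation}

\begin{theorem}[Missing entries]\label{thm:miss}
With \eqref{missing}, Theorem \ref{thm:det} remains true if $\Theta\cup\supp S$ has degree at most $d$ and only $S_{\Theta^c}$ is assumed to be rigid.

In particular, there is an absolute constant $c>0$ with the following property. Let $L$ have uniformly distributed column and row spaces of dimension $r\le cn$, and let $1\le d\le cn$. Take $\kappa=\mu=1$ and $s=10^4d$. With probability at least $1-n^{-10}$, for every $\Theta$ of degree at most $d$ and every $Z$, PL-IRLS applied to the entries of $L+Z$ outside $\Theta$ satisfies \eqref{rate}.
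\end{theorem}
\begin{proof}
In the proof of Lemma \ref{lem:grad}, the set $\Gamma_k$ now has degree at most $s+d\le2s$, so $P_*$ and $Q_*$ are still feasible. The matrix $N=S_{\Gamma_k^c}$ is a restriction of $S_{\Theta^c}$. Nothing else changes. For the second assertion, $S_{\Theta^c}=0$ is $(1,1)$-rigid. By Lemma \ref{lem:haar}, $L$ is $(1,2s,1/12)$-spread with the stated probability when $c$ is small.
\end{proof}
Here $\Theta$ may depend on $L$, and the observed set need not contain a random set. The bound of \cite{CJSC} for arbitrary erasures from incoherent matrices requires $d=O(n/r)$.

Second, we can drop assumption (B) at the price of allowing fewer errors.

\begin{theorem}[Worst-case errors]\label{thm:worst}
There is an absolute constant $c>0$ with the following property. Let $L$ have uniformly distributed column and row spaces of dimension $r\le cn$, and let
\[
1\le d\le\frac{cn}{\sqrt{(r+\log n)\log n}}.
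\]
Take $\kappa=1$, $\mu=\frac14$ and $s=10^4d$. Add to the definition of $\cK(\Gamma)$ the constraints $|P_{ij}|\le1/(4d)$ for $i\ne j$. With probability at least $1-n^{-10}$, the bound \eqref{rate} holds for all $S\in\Sigma_d$ and all $Z$.
\end{theorem}
\begin{proof}
By Gershgorin's theorem, every feasible $P$ satisfies $P[T]\preceq\frac12I$ for $|T|\le d$. Hence $q_{P_k,Q_k}(N)\ge\|N\|_F^2$ for all $N\in\Sigma_d$. This replaces the one use of rigidity in Lemma \ref{lem:grad}. Lemma \ref{lem:haar} shows that $L$ is $(\frac14,2s,\frac1{12})$-spread when $c$ is small.

It remains to check that $P_*$ and $Q_*$ satisfy the new constraints. Delete the diagonal entry from column $j$ of $P_*$. The resulting vector has norm at most $\sqrt{(P_*)_{jj}}$. Its direction is uniform on the unit sphere of $\RR^{n-1}$, by invariance under the orthogonal maps that fix the $j$th coordinate vector. A coordinate of such a direction exceeds $t$ in absolute value with probability at most $2e^{-(n-1)t^2/2}$. A union bound and Lemma \ref{lem:haar} give
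\[
\max_{i\ne j}|(P_*)_{ij}|=O\Big(\frac{\sqrt{(r+\log n)\log n}}{n}\Big)
\]
with probability $1-O(n^{-11})$. This is at most $1/(4d)$ when $c$ is small. The same holds for $Q_*$.
\end{proof}

We do not know whether the factor $\log^2n$ can be removed from Theorem \ref{thm:main}.

\section{Application}
\subsection{Occlusions and other structured errors}
To apply Theorem \ref{thm:main}, we only need to check (B). Example 3 is (B2) by definition. In Example 2, the interval $[a-|a|/2,\ a+|a|/2]$ contains numbers of one sign only, so \eqref{unpred} holds with $\beta=\rho=\frac12$.

In Example 1, take $\rho=\tau/8$. If $C_{ij}=0$, the probability in \eqref{unpred} is zero. Otherwise we may scale so that $C_{ij}=1$. The event in \eqref{unpred} is then empty unless $|a|\le4$, and its probability is at most $8\rho/(2\tau)=\frac12$. Thus (B1) holds with $\beta=\frac12$.

Example 1 is out of reach of the four RPCA models listed in \cite[Example 3]{ZSC}. These minimize
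\begin{equation}\label{models}
\lambda\rank(X)+\|D-X\|_1\qquad\text{or}\qquad\lambda\|X\|_*+\|D-X\|_1,
\end{equation}
or minimize $\|D-X\|_1$ under an upper bound on $\rank(X)$ or on $\|X\|_*$. The second problem in \eqref{models} is the convex program of \cite{CLMW,CSPW}.

\begin{proposition}\label{prop:fail}
Let $L$ have rank $r>(n/d)^2$, with all nonzero singular values equal to $1$. Let $S$ vanish outside a $d\times d$ block and have entries in $[3m/4,5m/4]$ on that block, where $m>2\|L\|_1/d^2$. If $D=L+S$, then $L$ solves none of the four models, for any value of their parameters.
\end{proposition}
\begin{proof}
Let $B$ be the indicator matrix of the block. The matrix $mB$ has rank one, and
\[
\|D-mB\|_1\le\|L\|_1+\frac{md^2}4<\frac{3md^2}4\le\|D-L\|_1.
\]
This excludes the two models that involve the rank.

If $L$ solves one of the convex models, then it minimizes $\lambda\|X\|_*+\|D-X\|_1$ for some $\lambda\ge0$. For the constrained model, $\lambda$ is a Lagrange multiplier, which exists because $X=0$ is strictly feasible. Comparing $L$ with $L+tB$ for small $t>0$ gives $d^2\le\lambda\|B\|_*=\lambda d$. Comparing $L$ with $(1-t)L$ gives $\lambda r\le\|L\|_1\le n\sqrt r$. Hence $d\le\lambda\le n/\sqrt r$, contrary to the assumption on $r$.
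\end{proof}
When $d$ is proportional to $n$, these models thus fail at bounded rank. Theorem \ref{thm:main} covers the same kind of occlusion up to rank of order $n/\log^2n$.

\subsection{Planted problems and the role of the assumptions}
Let $v\in\RR^{2n}$ have independent entries, each equal to $0$ with probability $1-\alpha/2$ and distributed as $N(0,2/\alpha)$ otherwise. Let $G$ be an independent $2n\times r$ standard Gaussian matrix. In the planted sparse vector problem, one observes $Y=[v,\ G]\,O$ for an unknown orthogonal matrix $O$, and must find $v$ up to scale. Mao and Wein \cite{MW} solve this problem by a spectral method when $\alpha r\ll\sqrt n$. They also show that low-degree polynomial tests fail to detect $v$ when $\alpha r\gg\sqrt n$. Both conditions are up to logarithmic factors.

\begin{proposition}\label{prop:psv}
Let $r<n$ and $\alpha n\to\infty$. Suppose that a polynomial-time algorithm recovers $L$ from $L+S$ for all $S\in\Sigma_{\lfloor\alpha n\rfloor}$, with probability $1-o(1)$, when $L=G_1G_2^T$ and $G_1,G_2$ are independent $n\times r$ standard Gaussian matrices. Then the planted sparse vector problem can be solved in polynomial time with probability $1-o(1)$.
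\end{proposition}
\begin{proof}
Split the rows of $Y$, $v$ and $G$ into two halves, and form
\[
D=Y_1Y_2^T=G_1G_2^T+v_1v_2^T.
\]
With probability $1-o(1)$, both $v_1$ and $v_2$ are nonzero and have at most $\alpha n$ nonzero entries. Then $v_1v_2^T\in\Sigma_{\lfloor\alpha n\rfloor}$. The algorithm yields this matrix, and hence a nonzero multiple $v_1'$ of $v_1$. Given $v_1\ne0$, the matrix $Y_1$ has full column rank almost surely. If $w$ solves $Y_1w=v_1'$, then $Yw$ is the same multiple of $v$.
\end{proof}

The matrix $G_1G_2^T$ has uniformly distributed column and row spaces. Suppose that the planted problem is hard for $\alpha r\gg\sqrt n$, which remains a conjecture. Then, at rank of order $n/\log^2n$, an efficient algorithm can correct at most $n^{1/2+o(1)}$ worst-case errors per row and column. Theorem \ref{thm:worst} attains this exponent. Theorem \ref{thm:main} shows that any fixed amount of unpredictability raises the number to a constant multiple of $n$.

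A similar obstacle, observed by Chen \cite{Chen}, prevents us from weakening (A) to the diagonal bound $P_*,Q_*\in\cP_\mu$ alone. Let $L$ be the indicator of a hidden $n^{0.4}\times n^{0.4}$ block, and let $S$ be the adjacency matrix, outside that block, of a random bipartite graph of small constant density. The diagonal bound holds for large $n$, and so does (B2). Recovering $L$ means finding a planted biclique far below the $\sqrt n$ threshold.

\begin{thebibliography}{99}
\small
\bibitem{BST} J. Bolte, S. Sabach and M. Teboulle, Proximal alternating linearized minimization for nonconvex and nonsmooth problems, \emph{Math. Program.} 146 (2014).
\bibitem{CLL} Z. Cai, L. Lai and T. Li, Global convergence of the subgradient method for robust signal recovery, arXiv:2601.10062.
\bibitem{CLMW} E. J. Cand\`es, X. Li, Y. Ma and J. Wright, Robust principal component analysis?, \emph{J. ACM} 58 (2011).
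\bibitem{CSPW} V. Chandrasekaran, S. Sanghavi, P. A. Parrilo and A. S. Willsky, Rank-sparsity incoherence for matrix decomposition, \emph{SIAM J. Optim.} 21 (2011).
\bibitem{Cha} M. Charikar, Similarity estimation techniques from rounding algorithms, \emph{STOC}, 2002.
\bibitem{Chen} Y. Chen, Incoherence-optimal matrix completion, \emph{IEEE Trans. Inform. Theory} 61 (2015).
\bibitem{CFMY} Y. Chen, J. Fan, C. Ma and Y. Yan, Bridging convex and nonconvex optimization in robust PCA: noise, outliers and missing data, \emph{Ann. Statist.} 49 (2021).
\bibitem{CJSC} Y. Chen, A. Jalali, S. Sanghavi and C. Caramanis, Low-rank matrix recovery from errors and erasures, \emph{IEEE Trans. Inform. Theory} 59 (2013).
\bibitem{CG} Y. Cheng and R. Ge, Non-convex matrix completion against a semi-random adversary, \emph{COLT}, 2018.
\bibitem{DS} K. R. Davidson and S. J. Szarek, Local operator theory, random matrices and Banach spaces, in \emph{Handbook of the Geometry of Banach Spaces}, Vol. I, North-Holland, 2001.
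\bibitem{FRW} M. Fornasier, H. Rauhut and R. Ward, Low-rank matrix recovery via iteratively reweighted least squares minimization, \emph{SIAM J. Optim.} 21 (2011).
\bibitem{GWLCM} A. Ganesh, J. Wright, X. Li, E. J. Cand\`es and Y. Ma, Dense error correction for low-rank matrices via principal component pursuit, \emph{ISIT}, 2010.
\bibitem{GW} M. X. Goemans and D. P. Williamson, Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming, \emph{J. ACM} 42 (1995).
\bibitem{GLM} P. Gong, L. Lai and J. Ma, Certifying optimality in nonconvex robust PCA, arXiv:2601.21333.
\bibitem{GLS} M. Gr\"otschel, L. Lov\'asz and A. Schrijver, \emph{Geometric Algorithms and Combinatorial Optimization}, Springer, 1988.
\bibitem{GLR} V. Guruswami, J. R. Lee and A. Razborov, Almost Euclidean subspaces of $\ell_1^N$ via expander codes, \emph{Combinatorica} 30 (2010).
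\bibitem{HKZ} D. Hsu, S. M. Kakade and T. Zhang, Robust matrix decomposition with sparse corruptions, \emph{IEEE Trans. Inform. Theory} 57 (2011).
\bibitem{JTK} P. Jain, A. Tewari and P. Kar, On iterative hard thresholding methods for high-dimensional M-estimation, \emph{NIPS}, 2014.
\bibitem{KLLST1} J. A. Kelner, J. Li, A. Liu, A. Sidford and K. Tian, Matrix completion in almost-verification time, \emph{FOCS}, 2023.
\bibitem{KLLST2} J. A. Kelner, J. Li, A. Liu, A. Sidford and K. Tian, Semi-random matrix completion via flow-based adaptive reweighting, \emph{NeurIPS}, 2024.
\bibitem{KMS} C. K\"ummerle, T. Masak and D. St\"oger, Tight majorizations and convergence rates of nuclear norm minimization IRLS, arXiv:2608.23765.
\bibitem{KS} C. K\"ummerle and J. Sigl, Harmonic mean iteratively reweighted least squares for low-rank matrix recovery, \emph{J. Mach. Learn. Res.} 19 (2018).
\bibitem{LMTZ} G. Lerman, M. B. McCoy, J. A. Tropp and T. Zhang, Robust computation of linear models by convex relaxation, \emph{Found. Comput. Math.} 15 (2015).
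\bibitem{MW} C. Mao and A. S. Wein, Optimal spectral recovery of a planted vector in a subspace, arXiv:2105.15081.
\bibitem{MF} K. Mohan and M. Fazel, Iterative reweighted algorithms for matrix rank minimization, \emph{J. Mach. Learn. Res.} 13 (2012).
\bibitem{NNSAJ} P. Netrapalli, U. N. Niranjan, S. Sanghavi, A. Anandkumar and P. Jain, Non-convex robust PCA, \emph{NIPS}, 2014.
\bibitem{ST} D. A. Spielman and S.-H. Teng, Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time, \emph{J. ACM} 51 (2004).
\bibitem{Val} L. G. Valiant, Graph-theoretic arguments in low-level complexity, \emph{MFCS}, 1977.
\bibitem{YPCC} X. Yi, D. Park, Y. Chen and C. Caramanis, Fast algorithms for robust PCA via gradient descent, \emph{NIPS}, 2016.
\bibitem{ZSC} H. Zhang, T. Sun and L. Cheng, Proximal linearized iteratively reweighted least squares for a class of nonconvex and nonsmooth problems, arXiv preprint, April 2014.
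\bibitem{ZLWCM} Z. Zhou, X. Li, J. Wright, E. J. Cand\`es and Y. Ma, Stable principal component pursuit, \emph{ISIT}, 2010.
\end{thebibliography}

\end{document}
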